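# Oracle Thresholds for Easily Learnable Subclasses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain, Menzel and Stephan constructed an infinite uniformly recursive class without an infinite finitely or confidently learnable subclass. A low oracle already removes this obstacle for their class. We show that, among the oracles below the halting problem $K$, the obstacle can be given any recursively enumerable degree as its exact strength. For every recursively enumerable set $C$ there is an infinite uniformly recursive class such that the following holds for all $A\le_T K$. (a) If $A$ computes $C$, the entire class is finitely learnable with oracle $A$. (b) Otherwise no infinite subclass is learnable with oracle $A$ finitely, confidently or with an ordinal mind change bound. In particular, one class resists all incomplete oracles below $K$ at once. The same thresholds occur for sublearning. For arbitrary oracles, we characterize when a resisting class exists and show that no class is hardest.

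## 1 Introduction

In the model of Gold [7], a learner reads the values of a recursive function and must eventually settle on a program for it. A finite learner has only one attempt. Between these two criteria lie confident learning [12] and learning with an ordinal bound on the mind changes [6].

Jain, Menzel and Stephan [9] asked whether every infinite learnable class has an infinite finitely learnable subclass. They also asked whether, when such a subclass exists, one learner can learn the whole class while learning an infinite part of it finitely. They answered both questions negatively [9, Theorems 4.2 and 5.1], using the class $GEN$ of recursive approximations to a 1-generic set $G\le_T K$. We strengthen both theorems by determining how much nonrecursive information a learner can be forced to need.

The class $GEN$ needs little: the low set $G$ permits finite learning of an infinite subclass. Given $A<_T K$, one can defeat $A$ by choosing $G$ generic relative to $A$. But the class then depends on $A$, and it again yields to a low oracle.

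The closest other work concerns infinite antichains in trees, which correspond to easily learnable subclasses by Proposition 3.3. For each low set, Binns, Kjos-Hanssen, Lerman, Schmerl and Solomon [1, Theorem 6.4] built an infinite recursive tree in which that set computes no infinite chain or antichain. Cervelle, Gaudelier and Patey [2] studied the tree antichain theorem of Conidis. They showed that an instance can avoid any given uniformly $K$-recursive list of sets, and that solutions can be found probabilistically. In these lower bounds, too, the oracle or the list is fixed before the tree.

Our main result, Theorem 4.2, treats all oracles $A\le_T K$ with one class and gives matching upper and lower bounds. For each recursively enumerable $C$ there is a class $S_C$ which is finitely learnable as a whole if $C\le_T A$, and which has no infinite easily learnable subclass otherwise. Thus $S_K$ resists every incomplete oracle below $K$, including the high ones. No uniformly recursive class resists $K$ itself. Theorem 5.1 gives the same thresholds for sublearners. The two theorems of [9] follow by taking $A=\emptyset$ and $C=K$.

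We also consider oracles which are not below $K$. Theorem 3.5 shows that genericity is unavoidable: every resisting class gives rise to a recursively enumerable tree of generic sets. This characterizes the oracles for which [9, Theorem 4.2] remains true. It also shows that the hypothesis $A\le_T K$ in our main result cannot be weakened to $A\le_T K'$. Finally, while $S_K$ is a hardest class for oracles below $K$, Theorem 4.4 shows that no class is hardest for all oracles.

## 2 Preliminaries

**Notation 2.1.** We follow Soare [14] for recursion theory and write r.e. for recursively enumerable. Sets are identified with their characteristic functions. We write $f[n]$ for $f(0)\ldots f(n-1)$ and $\lambda$ for the empty string. The prefix relation is $\subseteq$, and its strict version is $\subset$. The function $\sigma a^\infty$ continues $\sigma$ with the constant $a$.

An *antichain* is a set of pairwise incomparable strings. A *tree* is a nonempty set $T$ of strings closed under prefixes, and $[T]$ is its set of infinite paths. A class $S$ is *uniformly recursive* if $S=\{f_0,f_1,\ldots\}$ where $(e,x)\mapsto f_e(x)$ is total and recursive. In that case the tree $\mathrm{Pref}(S)$ of prefixes of members of $S$ is r.e.

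A function $X$ is an *accumulation point* of $S$ if each $X[n]$ is extended by infinitely many members of $S$. By König's Lemma, an infinite class $S$ has an accumulation point whenever $\mathrm{Pref}(S)$ is finitely branching.

**Definition 2.2 (Learning with Oracles)** [5,7,12]. An *$A$-learner* is a total $A$-recursive map $M:\mathbb N^*\to\mathbb N\cup\{?\}$. Its numerical outputs are *hypotheses*, and they are read as programs without oracle. The learner *Ex-learns* $f$ if there is a program $e$ for $f$ with $M(f[n])=e$ for almost all $n$. It *finitely learns* $f$ if, in addition, it outputs no other hypothesis on $f$. It learns a class if it learns every member. It is *confident* if $M(X[n])$ is eventually constant for every total function $X$.

**Definition 2.3 (Ordinal Bounds)** [6,9]. A learner $M$ learns $U$ *with an ordinal bound* if it Ex-learns $U$ and there is a map $\mathrm{ord}$ from strings to ordinals such that, for all $f\in U$ and $m<n$:

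(a) $\mathrm{ord}(f[n])\le\mathrm{ord}(f[m])$;

(b) this inequality is strict if $M(f[m])$ and $M(f[n])$ are distinct hypotheses.

We do not require $\mathrm{ord}$ to be effective. So our negative results cover the criteria $\mathrm{Ex}_\alpha$ of [9] for all ordinals and all notations.

**Remark 2.4.** Suppose that $M$ learns $U$ confidently or with an ordinal bound, and let $X$ be an accumulation point of $U$. Then $M$ outputs only finitely many distinct hypotheses on $X$. For confident learners this is immediate. In the other case, (a) and (b) hold along $X$, since each prefix of $X$ is a prefix of a member of $U$. The counter is therefore eventually constant along $X$, and from then on at most one hypothesis occurs.

**Definition 2.5 (Genericity)** [10]. A function $X$ *meets* a set $W$ of strings if some $X[n]$ is in $W$. The set $W$ is *dense along* $X$ if every $X[n]$ has an extension in $W$. A set $X$ is *1-generic relative to $A$* if it meets every $A$-r.e. set of binary strings which is dense along it. For $A=\emptyset$ we say that $X$ is *1-generic*.

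**Remark 2.6.** It suffices to test $A$-recursive sets $W$. Indeed, an $A$-r.e. set can be replaced by the set of all $\sigma$ having a prefix which is enumerated within $|\sigma|$ steps. No $X$ is 1-generic relative to an oracle computing $X$, as the strings $X[n](1-X(n))$ show.

We use the following standard facts [10,14]. There is a 1-generic set below $K$. Every 1-generic $G$ satisfies $G'\equiv_T G\oplus K$ and computes no nonrecursive r.e. set. If $G_0\oplus G_1$ is 1-generic, so are $G_0$ and $G_1$. We also use the Low Basis Theorem [11] relative to $K$: every infinite $K$-recursive binary tree has a path $G$ with $(G\oplus K)'\equiv_T K'$.

## 3 Generic Trees

In this section the oracle is arbitrary. We replace the single generic set of [9] by a tree of generic sets, and show that such trees account for all oracles that some class resists.

**Definition 3.1.** An oracle $A$ is *helpful* for $S$ if some $A$-learner finitely learns an infinite subclass of $S$. A tree is *generic for $A$* if it is infinite, binary and r.e. (without oracle), and all its paths are 1-generic relative to $A$. For a binary tree $T$, let
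$$S(T)=\{\tau0^\infty:\tau\in T\}.$$

**Proposition 3.2.** *Let $V$ be an $A$-r.e. set of strings which is dense along some function $X$ that does not meet $V$. Then $V$ contains an infinite $A$-r.e. antichain.*

**Proof.** Repeatedly search for a member of $V$ incomparable with all those chosen before. None of the chosen strings is a prefix of $X$. So if $n$ exceeds their lengths, every extension of $X[n]$ in $V$ is suitable. Hence each search succeeds. ∎

**Proposition 3.3.** *For a uniformly recursive class $S$ and an oracle $A$, the following are equivalent.*

(a) *$A$ is helpful for $S$.*

(b) *A confident $A$-learner Ex-learns an infinite subclass of $S$.*

(c) *An $A$-learner learns an infinite subclass of $S$ with an ordinal bound.*

(d) *$\mathrm{Pref}(S)$ contains an infinite $A$-r.e. antichain.*

**Proof.** Assume (d), and take an infinite $A$-recursive subset $V$ of the antichain. On all extensions of $\sigma\in V$, output a fixed program for the first member of $S$ extending $\sigma$. Output ? elsewhere. This learner witnesses (a) and (b). A constant counter shows that (a) implies (c).

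Now let $M$ and $U\subseteq S$ witness (b) or (c). If some string has infinitely many immediate successors in $\mathrm{Pref}(S)$, these witness (d). Otherwise $U$ has an accumulation point $X$. By Remark 2.4, the set $E$ of hypotheses output on $X$ is finite. The set
$$V=\{\sigma\in\mathrm{Pref}(S):M(\sigma)\notin E\cup\{?\}\}$$
is $A$-r.e., and $X$ does not meet it. Each $X[n]$ is extended by a member of $U$ which has no program in $E$. As $M$ learns this member, $V$ is dense along $X$. Proposition 3.2 gives (d). ∎

The next proposition is the argument of [9, Theorem 4.2], adapted to trees.

**Proposition 3.4.** *If $T$ is generic for $A$, then $S(T)$ is an infinite uniformly recursive class for which $A$ is not helpful.*

**Proof.** The class is uniformly recursive because $T$ is r.e. The tree has a path, which is nonrecursive and so contains infinitely many 1s. Hence $S(T)$ is infinite.

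Suppose that $V\subseteq\mathrm{Pref}(S(T))$ is an infinite $A$-r.e. antichain. By König's Lemma there is a set $X$ such that every $X[n]$ has infinitely many extensions in $V$. As $V$ is an antichain, $X$ does not meet it. So $X$ is not 1-generic relative to $A$, and some $X[n]$ lies outside $T$. Then no member of $S(T)$ other than $X[n]0^\infty$ can extend $X[n]$. Thus $V$ contains at most one extension of $X[n]$, a contradiction. ∎

We now prove a converse. Extracting generic sets from approximations goes back to Chong and Jockusch [3] and Haught [8]. Here the extraction has to work for all unhelpful oracles without access to any of them.

**Theorem 3.5.** *For every infinite uniformly recursive class $S$ there is an infinite r.e. binary tree $T$ which is generic for every oracle that is not helpful for $S$.*

**Proof. Construction.** We enumerate a set $N\subseteq\mathrm{Pref}(S)$ of *nodes* and give each node $\nu$ a binary label $\ell(\nu)$. Start with $N_0=\{\lambda\}$ and $\ell(\lambda)=\lambda$.

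At stage $s$, search for $2^{s+1}-1$ distinct strings of equal length in $\mathrm{Pref}(S)$ which are longer than all members of $N_s$ and which all have the same longest prefix $\nu$ in $N_s$. They exist because infinitely many members of $S$ have the same longest prefix in the finite set $N_s$. Add these strings to obtain $N_{s+1}$, and call them *children* of $\nu$. Label them bijectively by the strings $\ell(\nu)\rho$ with $\rho$ binary and $|\rho|\le s$. In particular, one child inherits the label of $\nu$. A node may receive children at several stages.

The set $T$ of all labels is an infinite r.e. binary tree. The proper prefixes of a node which lie in $N$ are exactly its ancestors. So the children of any node form an antichain, and so do the *leaves*, that is, the nodes which never receive children.

Fix an oracle $A$ which is not helpful for $S$. By Proposition 3.3, $N$ contains no infinite $A$-r.e. antichain. In particular, each node has finitely many children.

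**Each label occurs finitely often.** Suppose that the label $\gamma$ is assigned at infinitely many stages. Each such stage $s>|\gamma|$ also creates a node with label $\gamma0$ whose parent is labelled by a prefix of $\gamma$. No node of this kind is an ancestor of another. These nodes form an infinite r.e. antichain, which is impossible.

**Each path is generic.** Let $X\in[T]$. The nodes labelled by prefixes of $X$ form an infinite set closed under ancestors. König's Lemma gives a branch $\lambda=\nu_0\subset\nu_1\subset\cdots$ in this set, with $\nu_{j+1}$ a child of $\nu_j$. Its labels have unbounded length. Let $Z=\bigcup_j\nu_j$.

Suppose that an $A$-r.e. set $W$ of binary strings is dense along $X$ and that $X$ does not meet it. Then $Z$ does not meet $V=\{\nu\in N:\ell(\nu)\in W\}$. By Proposition 3.2, $V$ is not dense along $Z$. So there is an $i$ such that no node extending $\nu_i$ has its label in $W$.

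Let $L$ consist of the nodes $\mu\supseteq\nu_i$ for which there are $\tau\in W$ and $s\ge|\tau|$ such that
$$\ell(\mu)\subseteq\tau,\qquad \mu\in N_s,\qquad \mu\text{ has no child in }N_s.$$
This set is $A$-r.e. Each $\mu\in L$ is a leaf. Otherwise it would receive children at a stage $s'\ge s\ge|\tau|$, and one of them would be labelled $\tau$, contrary to the choice of $i$.

Given $j\ge i$, take $\tau\in W$ extending $\ell(\nu_j)$ and take $s\ge|\tau|$ with $\nu_j\in N_s$. Let $\mu$ be a longest node in $N_s$ which extends $\nu_j$ and has the same label as $\nu_j$. If $\mu$ had children in $N_s$, one of them would inherit this label. Hence $\mu\in L$. So $L$ contains nodes with arbitrarily long labels and is an infinite $A$-r.e. antichain, a contradiction. ∎

Propositions 3.3 and 3.4 and Theorem 3.5 give the promised characterization.

**Corollary 3.6.** *For every oracle $A$, the following are equivalent.*

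(a) *Some infinite uniformly recursive class has no infinite subclass learned by a confident $A$-learner.*

(b) *Some tree is generic for $A$.*

**Corollary 3.7.** *Every infinite uniformly recursive class $S$ has a helpful oracle $G$ which is 1-generic and satisfies $G''\equiv_T K'$.*

**Proof.** If $\emptyset$ is helpful, take any 1-generic $G\le_T K$. Otherwise the tree $T$ of Theorem 3.5 is generic for $\emptyset$. It is $K$-recursive, so it has a path $G$ with $G''\equiv_T(G\oplus K)'\equiv_T K'$. Since $G$ is not 1-generic relative to itself, $T$ is not generic for $G$. Hence $G$ is helpful for $S$. ∎

## 4 Thresholds for Learning Infinite Subclasses

We now build one tree which is generic for all oracles below $K$ that fail to compute a given r.e. set.

Two familiar ideas enter. We use the settling time of the r.e. set as a search bound, as in the permitting proof that nonrecursive r.e. sets compute 1-generic sets (see [14]). We also work against all limit approximations, whether or not they converge, as do Downey, Hirschfeldt, Lempp and Solomon [4]. The difficulty is that a divergent approximation can create additional paths, and these must be generic too. We therefore start a copy of all later requirements above every string to which an approximation leads us.

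**Theorem 4.1.** *For every r.e. set $C$ there is an infinite r.e. binary tree $T_C$ such that*

(a) *$T_C$ is generic for every $A\le_T K$ with $C\not\le_T A$;*

(b) *$T_C$ is contained in a $C$-recursive binary tree $Q$ all of whose paths contain infinitely many 1s.*

**Proof.** Fix a recursive enumeration $C_0\subseteq C_1\subseteq\cdots$ of $C$. Let $c(x)$ be the least $t\ge x$ with $C\cap[0,x]\subseteq C_t$. Define $c_s(x)$ in the same way with $C_s$ in place of $C$. The function $c$ is nondecreasing and $C$-recursive. The values $c_s(x)$ are uniformly recursive and converge to $c(x)$ monotonically from below.

Let $Q$ consist of the binary strings $\tau$ for which there is no $y$ with
$$c(y)<|\tau|\quad\text{and}\quad\tau(y)=\tau(y+1)=\cdots=\tau(c(y))=0.$$
This is a $C$-recursive tree, and each of its paths contains infinitely many 1s. It has two closure properties.

(I) If $\tau\in Q$, then $\tau1\in Q$.

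(II) If $\rho\in Q$ ends in 1 and $\sigma\supseteq\rho$ is binary with $|\sigma|\le c(|\rho|)$, then $\sigma\in Q$.

Property (I) is clear. For (II), a forbidden block of zeros in $\sigma$ can neither lie inside $\rho$ nor contain the last position of $\rho$. So it starts at some $y\ge|\rho|$. But then $c(y)\ge c(|\rho|)\ge|\sigma|$, which is impossible.

Let $a_0,a_1,\ldots$ be an effective list of the primitive recursive $\{0,1\}$-valued functions of a binary string and a number. By the Limit Lemma, with the approximation slowed down if necessary, each $K$-recursive set $W$ of binary strings satisfies $W(\sigma)=\lim_s a_e(\sigma,s)$ for some $e$ and all $\sigma$. Order the binary strings first by length and then lexicographically.

**Construction.** For every $e$ and every binary string $b$ we define finite trees $T_s(e,b)$ and strings $p_s(e,b)$, called *pointers*. The recursion is on $s$, simultaneously for all pairs $(e,b)$. Let $T_0(e,b)$ be the set of prefixes of $b1^e$, and let $p_0(e,b)=b$.

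A binary string $\sigma$ is an *$s$-candidate* for $(e,b)$ if there are $t\le s$ and a string $\rho\in T_t(e+1,b)$ ending in 1 such that
$$b\subset\rho\subseteq\sigma\quad\text{and}\quad|\sigma|\le t\le c_s(|\rho|).$$
There are finitely many $s$-candidates, and each is also an $(s+1)$-candidate. A *candidate* is a string which is an $s$-candidate for some $s$. The pointer moves as follows.

- If $p_s(e,b)=b$, then $p_{s+1}(e,b)$ is the least $s$-candidate $\sigma$ with $a_e(\sigma,s)=1$. If there is none, it is $b$.
- If $p_s(e,b)=\sigma\ne b$, then $p_{s+1}(e,b)$ is $\sigma$ if $a_e(\sigma,s)=1$, and is $b$ otherwise.

Finally, put
$$T_{s+1}(e,b)=T_s(e,b)\cup T_s\bigl(e+1,\,p_{s+1}(e,b)\bigr).$$
Each value at stage $s+1$ is computed from finitely many values at earlier stages. So the trees $T(e,b)=\bigcup_sT_s(e,b)$ are uniformly r.e. Let $T_C=T(0,\lambda)$.

Call $\sigma$ *persistent* for $(e,b)$ if $p_s(e,b)=\sigma$ for infinitely many $s$. In that case $T(e+1,\sigma)\subseteq T(e,b)$.

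**Claim 1.** *Every string in $T(e,b)$ is comparable with $b$. If $b\in Q$, then $T(e,b)\subseteq Q$ and all candidates for $(e,b)$ are in $Q$.*

Use induction on $s$ for all pairs simultaneously. The first assertion holds because every pointer for $(e,b)$ extends $b$. Now let $b\in Q$. By (I), $T_0(e,b)\subseteq Q$. If $\rho$ witnesses that $\sigma$ is an $s$-candidate, then $\rho\in Q$ by induction, and so $\sigma\in Q$ by (II). Hence $p_{s+1}(e,b)\in Q$, and the induction hypothesis gives $T_{s+1}(e,b)\subseteq Q$.

**Claim 2.** *Every $T(e,b)$ is infinite.*

A pointer different from $b$ can only move to $b$. So either $b$ is persistent or the pointer is eventually constant. In both cases some string is persistent. By iterating this, for each $k$ there is a $\sigma$ with $T(e+k,\sigma)\subseteq T(e,b)$. The former tree contains a string of length at least $k$.

**Claim 3.** *If $X\in[T(e,b)]$, then $X\in[T(e+1,\sigma)]$ for some $\sigma$ which is either $b$ or a persistent candidate for $(e,b)$.*

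Assume that $X[n]\notin T(e+1,b)$ for some $n$. Let $\sigma$ be a candidate comparable with $X[n]$, and let $\rho$ be its witness. Then $\rho$ is also comparable with $X[n]$. It cannot extend $X[n]$, because $\rho\in T(e+1,b)$. Hence $|\rho|<n$ and $|\sigma|\le c(|\rho|)\le c(n)$. So only finitely many candidates are comparable with $X[n]$.

For each sufficiently large $m$ there is an $s$ with
$$X[m]\in T_s\bigl(e+1,\,p_{s+1}(e,b)\bigr).$$
This pointer is not $b$, and by Claim 1 it is comparable with $X[n]$. So a single candidate $\sigma$ serves for infinitely many $m$, which gives $X\in[T(e+1,\sigma)]$. Since each stage contributes only finitely many strings, $\sigma$ is persistent.

**Claim 4.** *Suppose that $a_e$ converges to $W$, that $b\in Q$, and that $W$ is dense along $X\in[T(e,b)]$. Then $X$ meets $W$ or $C\le_T W$.*

*Case 1: some candidate for $(e,b)$ is in $W$.* Let $\sigma_0$ be the least one. Choose $s_0$ such that $\sigma_0$ is an $s_0$-candidate and $a_e(\sigma,s)=W(\sigma)$ for all $\sigma\le\sigma_0$ and $s\ge s_0$. If the pointer equals $b$ at some stage $s\ge s_0$, it moves to $\sigma_0$ and stays there. If not, it never moves after stage $s_0$.

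Either way the pointer settles on a candidate $\sigma$. Then $a_e(\sigma,s)=1$ for almost all $s$, so $\sigma\in W$. All but finitely many strings of $T(e,b)$ lie in $T(e+1,\sigma)$. By Claim 1, $X$ extends $\sigma$ and thus meets $W$.

*Case 2: no candidate for $(e,b)$ is in $W$.* If $p_{s+1}(e,b)=\sigma\ne b$, then $a_e(\sigma,s)=1$. So no candidate is persistent, and Claim 3 gives $X\in[T(e+1,b)]$. By Claim 1, $X$ extends $b$ and contains infinitely many 1s.

Given $x$, search with oracle $W$ for a number $t$, a string $\rho\in T_t(e+1,b)$ ending in 1, and a string $\sigma\in W$ such that
$$b\subset\rho\subseteq\sigma,\qquad|\rho|\ge x,\qquad|\sigma|\le t.$$
The search succeeds, since $\rho$ can be a long prefix of $X$ and $W$ is dense along $X$. Consider whichever triple is found. If $t\le c(|\rho|)$, then $\sigma$ would be an $s$-candidate for all large $s$, contrary to the case assumption. Hence $t>c(|\rho|)\ge c(x)$, and so $x\in C$ iff $x\in C_t$. This shows $C\le_T W$.

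**Conclusion.** By Claims 1 and 2, $T_C$ is infinite and satisfies (b). For (a), let $A\le_T K$ with $C\not\le_T A$, and let $W$ be an $A$-recursive set of binary strings which is dense along $X\in[T_C]$. Choose $e$ such that $a_e$ converges to $W$. Applying Claim 3 $e$ times, together with Claim 1, gives $b\in Q$ with $X\in[T(e,b)]$. Since $C\not\le_T W$, Claim 4 shows that $X$ meets $W$. By Remark 2.6, $X$ is 1-generic relative to $A$. ∎

We can now state the main result.

**Theorem 4.2.** *For every r.e. set $C$ there is an infinite uniformly recursive class $S_C$ of $\{0,1\}$-valued functions of finite support such that, for every $A\le_T K$, the following are equivalent.*

(a) *$C\le_T A$.*

(b) *An $A$-learner finitely learns all of $S_C$.*

(c) *An $A$-learner finitely learns an infinite subclass of $S_C$.*

(d) *A confident $A$-learner Ex-learns an infinite subclass of $S_C$.*

(e) *An $A$-learner learns an infinite subclass of $S_C$ with an ordinal bound.*

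**Proof.** Take $T_C$ and $Q$ from Theorem 4.1 and let $S_C=S(T_C)$. This class is uniformly recursive. It is infinite because $T_C$ has a path with infinitely many 1s.

Consider the following $C$-learner. If the input is in $Q$, output ?. Otherwise let $\eta$ be its shortest prefix outside $Q$, let $a$ be the last symbol of $\eta$, and output a canonical program for $\eta a^\infty$.

A function $f=\tau0^\infty$ with $\tau\in T_C$ is not a path of $Q$, so the learner finds such an $\eta$ on $f$. Since $\tau\in Q$, the string $\eta$ is longer than $\tau$. Thus the only hypothesis on $f$ is correct, and (a) implies (b).

Clearly (b) implies (c). Conditions (c), (d) and (e) are equivalent by Proposition 3.3. If (a) fails, then $T_C$ is generic for $A$, and (c) fails by Proposition 3.4. ∎

For nonrecursive $C$, no infinite uniformly recursive class makes (a) and (c) equivalent for all $A\le_T K'$. The helpful oracle of Corollary 3.7 is below $K'$ and, being 1-generic, does not compute $C$.

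The choice $C=K$ gives a hardest class for oracles below $K$. The upper bound in the next corollary is the analogue of [1, Theorem 6.2].

**Corollary 4.3.** *For $A\le_T K$, the following are equivalent: $A$ is helpful for $S_K$; $A$ is helpful for every infinite uniformly recursive class; $A\equiv_T K$.*

**Proof.** It remains to show that $K$ is helpful for every infinite uniformly recursive $S$. Call $f\in S$ *isolated* if some prefix of $f$ is extended by no other member of $S$. If all members are isolated, a $K$-learner finitely learns $S$ by waiting until exactly one member fits the data. If some $f\in S$ is not isolated, the r.e. set $\{\sigma\in\mathrm{Pref}(S):\sigma\not\subseteq f\}$ is dense along $f$. Then $\emptyset$ is helpful by Propositions 3.2 and 3.3. ∎

Once all oracles are admitted, there is no hardest class. The proof uses disjunctive requirements in the manner of Seetapun [13].

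**Theorem 4.4.** *There are infinite uniformly recursive classes $P_0$ and $P_1$ with the following property. For every infinite uniformly recursive $S$, some oracle is helpful for $S$ and fails to be helpful for at least one of $P_0$ and $P_1$.*

**Proof.** Let $G_0\oplus G_1\le_T K$ be 1-generic. Given a recursive approximation $G_{i,s}$ to $G_i$, let $B_i$ be the tree of prefixes of the strings $G_{i,s}[s]$. Its only path is $G_i$. Put $P_i=S(B_i)$. By Proposition 3.4, it suffices to find an oracle helpful for $S$ relative to which $G_0$ or $G_1$ is 1-generic.

If $\emptyset$ is helpful for $S$, we are done. Otherwise $\mathrm{Pref}(S)$ is finitely branching, so $S$ has an accumulation point $Y$.

A *condition* is a pair $(F,n)$, where $n\in\mathbb N$ and $F$ is a finite sequence of strings from $\mathrm{Pref}(S)$, none of them a prefix of $Y$. A condition $(FH,n')$ *extends* $(F,n)$ if $n'\ge n$ and all strings in $H$ extend $Y[n]$. Since $Y$ is an accumulation point, we can always lengthen $F$ and increase $n$. Doing so infinitely often yields an infinite sequence $A$, which we use as the oracle. Its range is dense along $Y$, and $Y$ does not meet it. So $A$ is helpful for $S$ by Propositions 3.2 and 3.3.

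Let $W_e^F$ be the set of binary strings which the $e$-th oracle machine enumerates using only the entries of $F$. Between the steps above we treat each pair $(e_0,e_1)$. We ensure that, for some $i$, either $G_i$ meets $W^A_{e_i}$ or this set is not dense along $G_i$. Let $(F,n)$ be the current condition.

*Case 1: there are $i$, $k$ and $n'\ge n$ such that no extension $(F',n'')$ of $(F,n')$ puts an extension of $G_i[k]$ into $W_{e_i}^{F'}$.* Pass to $(F,n')$. Then $W_{e_i}^A$ is not dense along $G_i$.

*Case 2: otherwise.* Let $D$ be the set of pairs $(\tau_0,\tau_1)$ for which there are finite sequences $H_0,H_1$ of strings from $\mathrm{Pref}(S)$ such that:

- all strings in $H_0$ and $H_1$ extend $Y[n]$;
- each string in $H_0$ is incomparable with each string in $H_1$;
- $\tau_i\in W_{e_i}^{FH_i}$ for $i=0,1$.

The set $D$ is r.e. For every $k$ it contains a pair extending $(G_0[k],G_1[k])$. To see this, use the failure of Case 1 first with $n'=n$ to obtain $H_0$, which contains no prefix of $Y$. Then use it with an $n'\ge n$ exceeding all lengths in $H_0$ to obtain $H_1$.

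Apply the genericity of $G_0\oplus G_1$ to the strings whose even and odd halves extend the components of a pair in $D$. This gives $(\tau_0,\tau_1)\in D$ with $\tau_0\subseteq G_0$ and $\tau_1\subseteq G_1$. Any two prefixes of $Y$ are comparable, so one of the witnesses $H_i$ contains no prefix of $Y$. Pass to $(FH_i,n)$. Then $G_i$ meets $W^A_{e_i}$.

If neither $G_0$ nor $G_1$ were 1-generic relative to $A$, the two witnessing indices would form a pair whose requirement fails. ∎

## 5 Thresholds for Sublearners

We turn to the second question of [9]. Here an easily learnable subclass is given, and the task is to learn some infinite subclass easily while Ex-learning the whole class.

**Theorem 5.1.** *For every r.e. set $C$ there is a uniformly recursive class $R_C$, having an infinite subclass which is finitely learnable without oracle, such that the following are equivalent for every $A\le_T K$.*

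(a) *$C\le_T A$.*

(b) *An $A$-learner finitely learns all of $R_C$.*

(c) *An $A$-learner Ex-learns $R_C$ and learns an infinite subclass of it with an ordinal bound.*

**Proof.** As in [9, Theorem 5.1], we add functions which end in a new symbol. Let
$$R_C=S_C\cup\{\tau2^\infty:\tau\in T_C\}.$$
This class is uniformly recursive. Its second part is infinite and is finitely learned without oracle by waiting for the first 2. If the learner also waits until $\tau$ is enumerated into $T_C$, it learns no other function, so it is exact in the sense of [9].

The $C$-learner from Theorem 4.2 also finitely learns each $\tau2^\infty$ with $\tau\in T_C$, since the shortest prefix outside $Q$ is $\tau2$. So (a) implies (b), and (b) clearly implies (c).

Let $M$ and an infinite $U\subseteq R_C$ witness (c). The functions in $U$ are $\{0,1,2\}$-valued, so $U$ has an accumulation point $X$. A string $\eta\notin T_C$ is extended by at most one member of $R_C$, namely the function which continues $\eta$ by repeating its last symbol. Hence $X\in[T_C]$.

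By Remark 2.4, the set $E$ of hypotheses of $M$ on $X$ is finite. The set
$$W=\{\sigma\in\{0,1\}^*:M(\sigma)\notin E\cup\{?\}\}$$
is $A$-recursive, and $X$ does not meet it. Since $X$ contains infinitely many 1s, for each $n$ there are infinitely many distinct functions $X[m]0^\infty$ with $m\ge n$. The learner Ex-learns all of them, so $W$ is dense along $X$. Thus $T_C$ is not generic for $A$, and Theorem 4.1 gives $C\le_T A$. ∎

**Remark 5.2.** The threshold $K$ is again the largest possible. Every infinite uniformly recursive class $S$ has a $K$-learner which Ex-learns $S$ and makes at most one mind change on an infinite subclass. If all members of $S$ are isolated, use the finite learner from Corollary 4.3. Otherwise list a nonisolated member $f$ first, and let the learner conjecture the first listed function which fits the data, or output ? if there is none. There are infinitely many strings $f[n]a\in\mathrm{Pref}(S)$ with $a\ne f(n)$, and they are pairwise incomparable. For each of them, the first function extending it is learned with one mind change.

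## References

[1] Stephen Binns, Bjørn Kjos-Hanssen, Manuel Lerman, James H. Schmerl and Reed Solomon. Self-embeddings of computable trees. *Notre Dame Journal of Formal Logic*, 49:1–37, 2008. Theorem numbers refer to arXiv:1408.2286.

[2] Julien Cervelle, William Gaudelier and Ludovic Patey. The reverse mathematics of CAC for trees. *The Journal of Symbolic Logic*, published online 2023. arXiv:2206.00571.

[3] Chi Tat Chong and Carl G. Jockusch, Jr. Minimal degrees and 1-generic sets below $0'$. *Computation and Proof Theory, Springer Lecture Notes in Mathematics*, 1104:63–77, 1984.

[4] Rodney Downey, Denis R. Hirschfeldt, Steffen Lempp and Reed Solomon. A $\Delta^0_2$ set with no infinite low subset in either it or its complement. *The Journal of Symbolic Logic*, 66:1371–1381, 2001.

[5] Lance Fortnow, William Gasarch, Sanjay Jain, Efim Kinber, Martin Kummer, Stuart Kurtz, Mark Pleszkoch, Theodore Slaman, Robert Solovay and Frank Stephan. Extremes in the degrees of inferability. *Annals of Pure and Applied Logic*, 66:231–276, 1994.

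[6] Rūsiņš Freivalds and Carl Smith. On the role of procrastination in machine learning. *Information and Computation*, 107:237–271, 1993.

[7] E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[8] Christine Ann Haught. The degrees below a 1-generic degree $<0'$. *The Journal of Symbolic Logic*, 51:770–777, 1986.

[9] Sanjay Jain, Wolfram Menzel and Frank Stephan. Classes with easily learnable subclasses. *Information and Computation*, 190:81–99, 2004.

[10] Carl G. Jockusch, Jr. Degrees of generic sets. In *Recursion Theory: Its Generalisations and Applications*, pages 110–139. Cambridge University Press, 1980.

[11] Carl G. Jockusch, Jr. and Robert I. Soare. $\Pi^0_1$ classes and degrees of theories. *Transactions of the American Mathematical Society*, 173:33–56, 1972.

[12] Daniel Osherson, Michael Stob and Scott Weinstein. *Systems that Learn.* MIT Press, 1986.

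[13] David Seetapun and Theodore A. Slaman. On the strength of Ramsey's theorem. *Notre Dame Journal of Formal Logic*, 36:570–582, 1995.

[14] Robert I. Soare. *Recursively Enumerable Sets and Degrees.* Springer-Verlag, 1987.
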